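\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Success runs separated by a gap on a circle:\\ the transition from a normal to an extreme value law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arrange $n$ independent Bernoulli trials, with success probability $p=1-q$, on a circle.
Let $N$ be the largest number of Type II success runs of order $k$ which can be selected so that consecutive runs are separated by a gap $g$.
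We determine the asymptotic distribution of $N$ when $k\ge1$, $g\le n-k$ and $p$ vary with $n$ in any manner such that $nqp^k\to\infty$.
For fixed $k$ and $p$ there is a transition when $g$ has order $n^{1/3}$.
For smaller gaps the limit is normal.
For larger gaps $N$ is concentrated on two values, whose probabilities have an explicit extreme value form.
At the transition we obtain a family of non-normal laws, given by a single integral of an infinite product.
The same family arises for any fixed set of patterns which arbitrarily long sequences can avoid.
For $k=0$ we give an exact formula for finite $n$.
As an application, we find the exact distribution of the largest minimal spacing of $r$ points selected from a Poisson process of intensity $\lambda$ on a circle, and its limit laws when $r=o(\lambda)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the Type II counting scheme, a success run of order $k$ is an uninterrupted string of $k$ or more successes.
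Muselli \cite{Muselli} gave simple formulas for the distribution of the number of such runs.
Runs have also been studied for trials arranged on a circle, for example by Makri and Philippou \cite{MP} and by Koutras, Papadopoulos and Papastavridis \cite{KPP}.
The book by Balakrishnan and Koutras \cite{BK} describes this theory and its use in reliability.

Han and Aki \cite{HanAki} allowed a delay after each counted run.
Dilworth and Mane \cite{DM} studied Type II runs on a line, when each run is followed by a gap consisting of one failure and $g-1$ ignored trials.
They found the distribution of the number of runs.
They also observed that the runs which are counted can change when the trials are read backwards (\cite{DM}, Example 4.2).
The \emph{number} of runs does not change, because it equals the largest possible number of $g$-separated success blocks (\cite{DM}, Proposition 4.3).
We treat the corresponding problem on a circle, where the second observation has to serve as the definition.

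Let the trials be independent, equal to $S$ with probability $p\in(0,1)$ and to $F$ with probability $q=1-p$.
Index them by the integers modulo $n$, and extend them periodically to $\Z$.
Call $x$ a \emph{mark} if trials $x,\dots,x+k$ spell $S^kF$.
Put $d=k+g$, where $g\ge1$ and $d\le n$.
The \emph{number of success runs on the circle} is the largest integer $N$ for which there are marks $x_1<\dots<x_N$ with
\begin{equation}\label{eq:defN}
x_{i+1}-x_i\ge d\quad(1\le i\le N),\qquad x_{N+1}=x_1+n \,.
\end{equation}
If there is no mark then $N=0$.
We allow $k=0$, in which case every failure is a mark.

\begin{example}
Let $k=1$, $g=2$ and $n=6$, and let the circle read $SFSFSF$.
An observer who starts at $0$ and applies the linear counting rule indefinitely counts the marks $0,4,8,12,\dots$.
The successive turns therefore contain $2,1,2,1,\dots$ runs, and no starting point gives the same runs on every turn.
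Here $N=1$.
\end{example}

Cutting the circle changes the count by a bounded amount.
This determines the limit law when the variance is large.
However, a long gap makes the variance small, and then the effect of the cut is as large as the fluctuations themselves.
To state the result, define
\begin{equation}\label{eq:params}
\alpha=qp^k,\qquad \mu=g-1+\frac1\alpha,\qquad \sigma^2=\frac{1-(2k+1)\alpha}{\alpha^2},\qquad \tau_n=\frac{n\sigma^2}{\mu^3}\,.
\end{equation}
On a line, $\mu$ and $\sigma^2$ are the mean and variance of the distance between the ends of consecutive counted runs.
For $r\ge1$, with an empty sum equal to zero, let
\begin{equation}\label{eq:nu}
\nu_r=\frac nr\sum_{j=r}^{\left\lfloor\frac{n-r(g-1)}{k+1}\right\rfloor}(-1)^{j-r}\alpha^j\binom{j-1}{r-1}\binom{n-r(g-1)-jk-1}{j-1}\,.
\end{equation}
For $\tau>0$ and real $\theta$, let
\begin{equation}\label{eq:Psi}
\Psi_\tau(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\;\prod_{j\in\Z}\Bigl(1-e^{-i\theta(\phi+2\pi j)-\tau(\phi+2\pi j)^2/2}\Bigr)\,\frac{d\phi}{1-e^{-i\phi}}\,.
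\end{equation}
The factor with $j=0$ vanishes at $\phi=0$, so the integrand is regular.

\begin{theorem}\label{thm:main}
Let $k\ge0$, $1\le g\le n-k$ and $p\in(0,1)$ depend on $n$, with $p\ge1/2$ whenever $k=0$.
Suppose that $nqp^k\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau_n\to\infty$, then $(N-n/\mu)/\sqrt{\tau_n}$ converges in distribution to the standard normal law.
\item[(b)] If $\tau_n\to\tau\in(0,\infty)$, and $r=r_n$ are integers with $r-n/\mu\to\theta\in\mathbb R$, then
\[ P(N<r)\to\Psi_\tau(\theta)\,. \]
\item[(c)] If $\tau_n\to0$ and $r_*$ is an integer nearest to $n/\mu$, then $P(N\in\{r_*-1,r_*\})\to1$. Moreover, uniformly in $r\ge1$,
\[
P(N<r)=\begin{cases} o(1), & r\le n/\mu\,,\\ e^{-\nu_r}+o(1), & r>n/\mu\,.\end{cases}
\]
\end{enumerate}
\end{theorem}

The hypothesis $nqp^k\to\infty$ says that the expected number of marks tends to infinity.
The theorem applies along subsequences, so its three cases are exhaustive.
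For fixed $k$ and $p$ they correspond to $g\ll n^{1/3}$, $g\asymp n^{1/3}$ and $g\gg n^{1/3}$.
Part (a) is elementary, and the main results are parts (b) and (c).
We shall see that $\Psi_\tau$ describes the first loop made by the graph of a Brownian motion on a torus, and that it is not a normal distribution function for any $\tau$.

\begin{remark}
Two of our tools come from other subjects.
The first is the rotation number of a monotone map of the circle.
Adamaszek, Adams and Motta \cite{AAM} used it, under the name `winding fraction', to study the periodic points of a closely related map of random points.
The second is Forman's expansion of a determinant over cycle-rooted forests \cite{Forman}.
Kenyon \cite{Kenyon} applied it to the homology classes of cycles in a directed grid on a torus, and Sec.~\ref{sec:exact} adapts his argument.
The determinant which occurs there was studied by Loehr, Warrington and Wilf \cite{LWW}.
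Products similar to the one in eq.~\eqref{eq:Psi} appear in the work of Kenyon and Wilson \cite{KW} on dimers.
The determinant argument needs the marks to be independent, which is false for $k\ge1$.
For that reason the proofs of (b) and (c) are mainly probabilistic.
\end{remark}

We proceed as follows.
Sec.~\ref{sec:scan} relates $N$ to a scan of the circle, and Sec.~\ref{sec:exact} gives the exact distribution for $k=0$.
The three parts of Theorem~\ref{thm:main} are proved in Secs.~\ref{sec:small}, \ref{sec:critical} and \ref{sec:large}.
Sec.~\ref{sec:spacing} treats the circular version of a spacing problem which Cunden, Cuppone, Gramegna and Vivo \cite{CCGV} recently solved on a line.
Sec.~\ref{sec:conc} contains closing remarks.

\section{Scanning the circle}\label{sec:scan}
\subsection{General remarks}
A \emph{step} from $x$ moves to
\begin{equation}
f(x)=d+\min\{y\ge x:\ y\text{ is a mark}\}\,.
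\end{equation}
It \emph{reads} the trials in the interval $[x,f(x)-g]$, which ends with the $F$ of the first block $S^kF$.
A \emph{scan} is a sequence of successive steps.

Suppose there is a mark.
Then $f$ is nondecreasing and $f(x+n)=f(x)+n$.
Every orbit is eventually periodic modulo $n$, and any two orbits stay within a bounded distance of each other.
Hence the average number of runs per turn,
\begin{equation}
R=\lim_{j\to\infty}\frac{jn}{f^j(x)}\,,
\end{equation}
exists, is rational and does not depend on $x$.
If there is no mark we set $f\equiv\infty$ and $R=0$.

\begin{lemma}\label{lem:det}
Suppose there is a mark, and let $r\ge1$.
\begin{enumerate}
\item[(i)] $N\ge r$ if and only if $f^r(x)\le x+n$ for some $x$. Moreover $N=\lfloor R\rfloor$.
\item[(ii)] If $x\le y$, $f^r(x)>x+n$ and $f^r(y)\le y+n$, then $f^r(z)=z+n$ for some $z\in(x,y]$.
\item[(iii)] Write $R=b/a$ in lowest terms. Then every cycle of $f$ modulo $n$ has $b$ points, and these satisfy $f^b(x)=x+an$.
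\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $r$ marks are separated as in eq.~\eqref{eq:defN}, then $f(x_i)\le x_{i+1}$, so $f^r(x_1)\le x_1+n$.
Conversely, if $f^r(x)\le x+n$, then the marks $f^i(x)-d$, $1\le i\le r$, are separated as required.
Iterating $f^r(x)\le x+n$ gives $R\ge r$.
If there is no such $x$, then $f^r(x)\ge x+n+1$ for all $x$, which gives $R<r$.

(ii) The integer $f^r(z)-z$ decreases by at most one when $z$ increases by one.

(iii) If $f^j(x)=x+in$ with $j\ge1$, then $j/i=R$, so $(i,j)$ is a multiple of $(a,b)$.
Thus $x$ is a periodic point of the nondecreasing map $f^b-an$ of $\Z$, and hence a fixed point of that map.
\end{proof}

\subsection{Length of a step}
Consider independent trials on the half-line $0,1,2,\dots$.
Let $W$ be the position of the first mark and let $Q_w=P(W\ge w)$, so that $Q_w=1$ for $w\le0$.
Distinct marks are at least $k+1$ apart.
Hence $W=w$ exactly when $w$ is a mark and there is no mark in $[0,w-k-1]$.
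These two events are independent, so
\begin{equation}\label{eq:rec}
P(W=w)=Q_w-Q_{w+1}=\alpha Q_{w-k}\quad(w\ge0),\qquad \E[z^W]=\frac{\alpha}{1-z+\alpha z^{k+1}}\,.
\end{equation}
It follows that $d+W$ has mean $\mu$ and variance $\sigma^2$.
Let $W_1,W_2,\dots$ be independent copies of $W$, and put
\[ Z_j=\sum_{i=1}^j(d+W_i),\qquad Z_0=0\,. \]
Expanding the $r$th power of the generating function in powers of $\alpha$ gives
\begin{equation}\label{eq:nuZ}
\nu_r=\frac nr\,P(Z_r=n)\,.
\end{equation}
The probability in eq.~\eqref{eq:nuZ} is the quantity $X(k,1,n-r(g-1),r)$ computed in Sec.~5 of \cite{DM}.

A scan which advances by at most $n$ reads no trial of the circle twice.
Therefore
\begin{equation}\label{eq:oneturn}
P\bigl(f^i(x)=x+z_i,\ 1\le i\le j\bigr)=P\bigl(Z_i=z_i,\ 1\le i\le j\bigr)\qquad(z_1,\dots,z_j\le n)\,.
\end{equation}

\begin{lemma}\label{lem:bounds}
For $r\ge1$,
\[ P(Z_r\le n)\le P(N\ge r)\le\min\bigl\{P(Z_{r-1}\le n),\ P(Z_r\le n)+\nu_r\bigr\}\,. \]
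\end{lemma}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:det}(i) and eq.~\eqref{eq:oneturn}.
If $N\ge r$, choose separated marks $0\le x_1<\dots<x_r<n$.
Then $f^{r-1}(0)\le x_r<n$, which gives the first upper bound.
If also $f^r(0)>n$, then Lemma~\ref{lem:det}(ii) gives a solution of $f^r(z)=z+n$.
Its orbit contains $r$ solutions which are distinct modulo $n$.
The expected number of solutions modulo $n$ is $nP(Z_r=n)=r\nu_r$, so Markov's inequality gives the second upper bound.
\end{proof}

Below, $c$ and $C$ denote positive constants whose values may change.
In the next lemma they are absolute.

\begin{lemma}\label{lem:est}
Suppose that $k\ge1$, or that $k=0$ and $p\ge1/2$.
\begin{enumerate}
\item[(i)] $k+1\le1/\alpha$ and $1/(3\alpha)\le\sigma\le1/\alpha\le\mu$.
\item[(ii)] The distribution of $W$ is log-concave. For $w\ge0$ we have $Q_w\le e^{-\alpha w}$ and $Q_{w-k}\le e\,Q_w$.
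\item[(iii)] $P(Z_j=x)\le1/(\sigma\sqrt j)$ for $j\ge1$. If $j\ge2$ then also $P(Z_j=x)\le C\sigma\sqrt j/(x-j\mu)^2$.
\item[(iv)] For $j\ge1$ we have $P(Z_j\le j\mu)\ge c$, and $P(Z_j=x)\ge c\,P(Z_j\le x)/(\sigma\sqrt j)$ for all integers $x\le j\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $k\ge1$, maximizing over $p$ gives $\alpha\le k^k/(k+1)^{k+1}$.
Since $(1+1/k)^k\ge9/4$ for $k\ge2$, we obtain $(2k+1)\alpha\le8/9$, and this also holds for $k=0,1$.
Now use eq.~\eqref{eq:params}.

(ii) For $k=0$ the distribution is geometric.
Let $k\ge1$ and $\rho_w=Q_{w+1}/Q_w$.
Then $\rho_w=1$ for $w<0$, and eq.~\eqref{eq:rec} gives
\[ \rho_w=1-\frac{\alpha}{\rho_{w-1}\cdots\rho_{w-k}}\qquad(w\ge0)\,. \]
By induction $\rho_w$ is nonincreasing, and $k/(k+1)\le\rho_w\le1-\alpha$ for $w\ge0$.
All three assertions follow.

(iii) Convolution preserves log-concavity.
A log-concave distribution on $\Z$ with variance $v$ has no atom larger than $2/\sqrt{1+4v}$ \cite{BMM}.
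This gives the first bound.
For the second, split $Z_j$ into independent sums of $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ terms.
If $Z_j=x$, one of them is at least $|x-j\mu|/2$ from its mean.
Apply Chebyshev's inequality to that sum and the first bound to the other.

(iv) By (i) and (ii), $\E[(W/\sigma)^4]\le C$.
Hence $X=(Z_j-j\mu)/(\sigma\sqrt j)$ satisfies $\E X^4\le C$.
H\"older's inequality gives $\E X^+=\E X^-\ge c$, and the Cauchy--Schwarz inequality gives $P(X>0)\ge c$ and $P(X<0)\ge c$.
By Chebyshev's inequality $P(0<X\le C)\ge c$, so there is an integer $x'>j\mu$ with $P(Z_j=x')\ge c/(\sigma\sqrt j)$.
By log-concavity, the ratio $P(Z_j=x)/P(Z_j\le x)$ is nonincreasing on the support.
Comparing $x$ with $x'$ completes the proof.
\end{proof}

\section{Exact distribution for $k=0$}\label{sec:exact}
In this section $k=0$.
Let $M$ be the number of cycles of $f$ modulo $n$, and let $(a,b)$ be as in Lemma~\ref{lem:det}(iii).
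If every trial is a success, set $(a,b,M)=(1,0,1)$.

\begin{theorem}\label{thm:exact}
Let $k=0$, $1\le g\le n$ and $0<p<1$. Then
\begin{equation}\label{eq:forman}
\E\bigl[(1-w^at^b)^M\bigr]=\prod_{z^n=w}(1-pz-qtz^g)\,,
\end{equation}
and for every $r\ge1$,
\begin{equation}\label{eq:exact}
P(N<r)=\frac1{2\pi}\int_{-\pi}^{\pi}\;\prod_{z^n=e^{-ir\phi}}\bigl(1-pz-qe^{i\phi}z^g\bigr)\,\frac{d\phi}{1-e^{-i\phi}}\,.
\end{equation}
\end{theorem}
\begin{proof}
Form a directed graph on $\Z/n\Z$ with one edge leaving each vertex.
If trial $x$ is $S$, the edge goes to $x+1$ and has weight $z$.
If it is $F$, the edge goes to $x+g$ and has weight $tz^g$.
Let $\mathcal A$ be the weighted adjacency matrix.
When there is a failure, the cycles of this graph correspond to the cycles of $f$.
In all cases there are $M$ cycles, each of weight $z^{an}t^b$.
The vertices outside the cycles form a nilpotent block of $\mathcal A$, so
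\[ \det(I-\mathcal A)=(1-z^{an}t^b)^M\,. \]
The rows of $\mathcal A$ are independent and the determinant is linear in each row.
Hence $\E\det(I-\mathcal A)=\det(I-\E\mathcal A)$.
The matrix $\E\mathcal A$ is circulant, with eigenvalues $p\omega z+qt(\omega z)^g$ where $\omega^n=1$.
This proves eq.~\eqref{eq:forman}.

Now put $w=t^{-r}$.
The Laurent polynomial $(1-t^{b-ar})^M/(1-t^{-1})$ has constant term $1$ if $b<ar$.
It vanishes if $b=ar$, and it contains only positive powers of $t$ if $b>ar$.
By Lemma~\ref{lem:det}(i), $b<ar$ is equivalent to $N<r$.
Taking the expectation of the constant term gives eq.~\eqref{eq:exact}.
\end{proof}

\section{Limit distribution I: small gap}\label{sec:small}
In this and the next two sections the hypotheses of Theorem~\ref{thm:main} are in force, and we write $m=n/\mu$.
Let $\Phi$ denote the standard normal distribution function.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
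Since $\sigma\le\mu$, we have $\tau_n\le m$.
Fix $y$ and let $j=m+y\sqrt{\tau_n}+O(1)$ be an integer.
Then $j\sim m\to\infty$ and $(n-j\mu)/(\sigma\sqrt j)\to-y$.
The fourth moment of $W/\sigma$ is bounded, so Lyapunov's theorem gives $P(Z_j\le n)\to\Phi(-y)$.
The result follows from Lemma~\ref{lem:bounds}.
\end{proof}

\section{Limit distribution II: critical gap}\label{sec:critical}
Suppose that $\tau_n\to\tau\in(0,\infty)$ and $r-m\to\theta$.
Constants in this section may depend on $\tau$ and $\theta$.
Since $m^3=\tau_n(n/\sigma)^2\ge\tau_n(n\alpha)^2$, we have $r\to\infty$.
Put $\ell=n/r$. Then
\begin{equation}\label{eq:scales}
\ell\sim\mu,\qquad \frac{\sigma\sqrt r}{\ell}\to\sqrt\tau,\qquad \frac{r(\mu-\ell)}{\ell}\to\theta,\qquad \ell-g=o(\ell)\,.
\end{equation}
Define $Y_n(j/r)=(Z_j-j\ell)/\ell$ and interpolate linearly.
By Donsker's theorem for triangular arrays, $Y_n$ converges in distribution, in the topology of locally uniform convergence, to
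\[ Y(t)=\theta t+\sqrt\tau\,B(t)\,, \]
where $B$ is a standard Brownian motion.
For integers $a$ and $h$,
\begin{equation}\label{eq:contact}
Z_j-Z_i-an=\ell\bigl(Y_n(j/r)-Y_n(i/r)-h\bigr)\qquad\text{when } j-i=ar-h\,.
\end{equation}
Thus a return of the walk to an earlier position on the circle corresponds to an integer increment of $Y$ over an integer time.
We shall prove that the first such increment determines $R$.
The difficulty is that the scan may read old trials without joining its earlier path, and then its steps are no longer independent.

\subsection{The first loop on a torus}
For integers $a\ge1$ and $h$, let
\[ T_{a,h}=\inf\{t\ge a:\ Y(t)-Y(t-a)=h\},\qquad T=\inf_{a,h}T_{a,h}\,. \]
Thus $T$ is the first time at which the curve $(t,Y(t))$, drawn on $\mathbb R^2/\Z^2$, meets itself.

\begin{lemma}\label{lem:loop}
Almost surely, each bounded interval contains $T_{a,h}$ for only finitely many pairs $(a,h)$.
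The time $T$ is finite and is attained by a unique pair $(A,H)$.
Moreover $T>A$, and $Y(t)-Y(t-A)-H$ takes both signs in every interval $(T,T+\varepsilon)$.
\end{lemma}
\begin{proof}
The first assertion holds because $Y$ is locally bounded.
The independent increments $Y(j)-Y(j-1)$ take both signs, so $T_{1,0}<\infty$ by continuity.
Suppose $T_{a,h}=T_{a',h'}=T$.
If $a=a'$ then $h=h'$.
If $a<a'$ then $Y(T-a)-Y(T-a')=h'-h$, so $T_{a'-a,h'-h}\le T-a$, which is impossible.
Also $T_{a,h}>a$, since $P(Y(a)=h)=0$.

Fix $a$, $h$ and a rational $t_0>a$, and set $X(u)=Y(t_0+u)-Y(t_0-a+u)-h$ for $0\le u<1/2$.
The process $X(u)-X(0)$ is a Brownian motion with variance parameter $2\tau$.
Given this process, $X(0)$ has a density, because it contains the independent increment of $Y$ over $[t_0-a+1/2,t_0]$.
From every fixed starting point, a Brownian motion almost surely takes both signs immediately after its first zero.
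By Fubini's theorem the same holds for $X$, if it has a zero.
There are countably many triples $(a,h,t_0)$, so we may take $(a,h)=(A,H)$ and $t_0$ slightly smaller than $T$.
\end{proof}

\subsection{Two neighboring scans}
We generate the trials as they are needed.
A \emph{tape} is a sequence $\xi=(\xi_u)_{u\ge0}$ of independent trials.
To make a step from $x$ with tape $\xi$, read the positions $x,x+1,\dots$ until a block $S^kF$ has been read.
Position $x+u$ receives the value $\xi_u$ if it has no value yet, and otherwise keeps its value.
With a new independent tape for each step, this procedure generates independent trials with the correct distribution, on a line or on the circle.

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent tapes.
We use $\xi^{(j)}$ for the $j$th step of the scan of the circle from $0$, and we take $W_j$ to be the position of the first mark on $\xi^{(j)}$.
Then $f^j(0)=Z_j$ as long as no trial has been read twice.

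For an integer $y$ and two tapes $\xi,\xi'$, start with an empty line.
Make a step from $0$ with $\xi$, and then a step from $y$ with $\xi'$.
Let $\Gamma(y,\xi,\xi')$ be the end point of the second step minus the end point of the first.
By monotonicity, $\Gamma$ is zero or has the sign of $y$.

Fix integers $a\ge1$ and $h$, and a rational $t_0>a$.
For large $n$ put $j_0=\lfloor rt_0\rfloor$, $i_0=j_0-(ar-h)$ and $L=\lfloor r/2\rfloor$.
For $u\le L$ define
\begin{equation}\label{eq:chain}
\widetilde D_u=Z_{j_0+u}-Z_{i_0+u}-an,\qquad D_0=\widetilde D_0,\qquad D_u=\Gamma\bigl(D_{u-1},\xi^{(i_0+u)},\xi^{(j_0+u)}\bigr)\,.
\end{equation}
Let $\kappa$ be the first $u$ with $D_u=0$, or $\infty$ if there is none, and let
\[ \mathcal E=\max_{0\le u\le\min(\kappa,L)}|D_u-\widetilde D_u|\,. \]

\begin{lemma}\label{lem:two}
For each fixed $(a,h,t_0)$, we have $\mathcal E/\ell\to0$ in probability.
\end{lemma}
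\begin{proof}
First replace the common initial value of $D$ and $\widetilde D$ by a fixed integer $x$, and call the resulting error $\mathcal E(x)$.
It is a function of the $2L$ tapes in the recursion for $D$.
Given the past and $D_{u-1}=y\ne0$, the two steps at stage $u$ are distributed as two steps in one sequence of independent trials, from points at distance $|y|$.
The intervals they read overlap with probability $Q_{|y|-k}$, and they end at the same point with probability $Q_{|y|}$.
By Lemma~\ref{lem:est}(ii), the expected number of stages $u\le\min(\kappa,L)$ with an overlap is at most
\[ e\sum_{u=1}^L P(\kappa=u)\le e\,. \]
At a stage without an overlap, $D$ and $\widetilde D$ have equal increments.
At any stage, the difference of their increments is the actual distance from the start of the second step to its mark, minus $W_{j_0+u}$.
Both of these variables have the distribution of $W$.
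Hence, uniformly in $x$,
\begin{equation}\label{eq:fixedstart}
P\bigl(\mathcal E(x)>\varepsilon\ell\bigr)\le 2L\,P(W>\sigma\log^2r)+\frac{e\,\sigma\log^2r}{\varepsilon\ell}\to0\,,
\end{equation}
by Lemma~\ref{lem:est}(i),(ii) and eq.~\eqref{eq:scales}.

The true initial value $D_0$ depends on some of the $2L$ tapes.
However, it contains the sum of the $W_j$ with $i_0+L<j\le j_0$.
This sum has at least $r/3$ terms and is independent of the $2L$ tapes.
By Lemma~\ref{lem:est}(iii), the conditional probability that $D_0=x$, given those tapes, is at most $C/\ell$.
Thus for every $K$,
\[ P(\mathcal E>\varepsilon\ell)\le P(|D_0|>K\ell)+\frac C\ell\sum_{|x|\le K\ell}P\bigl(\mathcal E(x)>\varepsilon\ell\bigr)\,. \]
The last term tends to zero by eq.~\eqref{eq:fixedstart}.
The variables $D_0/\ell$ are tight by eq.~\eqref{eq:contact}, so we may let $K\to\infty$.
\end{proof}

\subsection{Convergence of the number of runs}
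\begin{proposition}\label{prop:conv}
The trials and $Y$ can be coupled so that $P(R=r-H/A)\to1$.
Consequently $P(N<r)\to P(H>0)$.
\end{proposition}
\begin{proof}
By Skorokhod's representation theorem we may assume that $Y_n\to Y$ locally uniformly almost surely.
For each $n$, generate the tapes from their conditional distribution given $Y_n$.
By Lemma~\ref{lem:two}, every subsequence has a further subsequence along which $\mathcal E/\ell\to0$ almost surely for all triples $(a,h,t_0)$.
It suffices to show that, along such a subsequence, almost surely $R=r-H/A$ for all large $n$.
Fix an outcome for which these limits and Lemma~\ref{lem:loop} hold.

Choose a rational $t_0$ and a number $t_1$, with $A<t_0<T<t_1<t_0+1/4$, such that $Y(t)-Y(t-A)-H$ has opposite strict signs at $t_0$ and $t_1$, and $T_{a,h}>t_1$ for all $(a,h)\ne(A,H)$.
Use eq.~\eqref{eq:chain} with the triple $(A,H,t_0)$, and put $u_1=\lfloor rt_1\rfloor-j_0$.
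By eq.~\eqref{eq:contact}, $\widetilde D_0/\ell$ and $\widetilde D_{u_1}/\ell$ have nonzero limits of opposite signs.
The sequence $D$ cannot change sign, and $\mathcal E=o(\ell)$.
Therefore $\kappa\le u_1$ for large $n$.

Define a candidate for the scan by
\[ x_j=Z_j\quad(0\le j\le j_0),\qquad x_{j_0+u}=Z_{i_0+u}+An+D_u\quad(0\le u\le\kappa)\,, \]
and put $I_j=[x_{j-1},x_j-g]$.
Uniformly for $j\le j_0+\kappa$ we have $x_j=Z_j+o(\ell)$.
By eq.~\eqref{eq:scales} and the continuity of $Y$, all points of $I_j$ are within $o(\ell)$ of $Z_{j-1}$.

We claim that for large $n$, if $i<j\le j_0+\kappa$ and $I_j$ meets $I_i+an$ for some integer $a$, then
\begin{equation}\label{eq:only}
a=A,\qquad j-i=Ar-H,\qquad j>j_0\,.
\end{equation}
Suppose there were a sequence of counterexamples, and put $h=ar-(j-i)$.
By eq.~\eqref{eq:contact},
\[ Y_n\bigl((j-1)/r\bigr)-Y_n\bigl((i-1)/r\bigr)-h\to0\,. \]
Hence $h$ and $a$ are bounded, and $a\ge0$ for large $n$.
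Pass to a subsequence on which $a$ and $h$ are constant and $j/r\to t$.
Then $a\le t\le t_1$ and $Y(t)-Y(t-a)=h$.
If $a=0$ then $h=0$, so $i=j$, which is excluded.
Otherwise the choice of $t_1$ gives $(a,h)=(A,H)$ and $t\ge T>t_0$.
Thus eq.~\eqref{eq:only} holds far along this subsequence, a contradiction.

Induction on $j$ now shows that $f^j(0)=x_j$ for $j\le j_0+\kappa$.
Indeed, by eq.~\eqref{eq:only} the first $j_0$ steps read only new trials.
The only old trials which step $j_0+u$ can meet are those of step $i_0+u$.
Since $i_0+u\le j_0$, these were taken directly from the tape $\xi^{(i_0+u)}$.
This is exactly the rule which defines $\Gamma$.

Finally, $D_\kappa=0$ gives $f^{j_0+\kappa}(0)=f^{i_0+\kappa}(0)+An$.
Hence $R=(Ar-H)/A$.
The last assertion follows from $N=\lfloor R\rfloor$.
\end{proof}

\subsection{Evaluation of the limit}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
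The limit in Proposition~\ref{prop:conv} depends only on $\tau$ and $\theta$.
We may therefore compute it along one convenient sequence.
Take $k=0$ and $p=1/2$, so that $\mu=g+1$ and $\sigma^2=2$.
Let $g\to\infty$, with $r=\lfloor\tau\mu^2/2\rfloor$ and $n=\lfloor(r-\theta)\mu\rfloor$.
Then $\tau_n\to\tau$ and $r-m\to\theta$.

Let $\Delta_g(\phi)$ be the product in eq.~\eqref{eq:exact}.
By eq.~\eqref{eq:forman} it is an entire function of $\phi$, and $\Delta_g(0)=0$.
We study it on the rectangle $|\operatorname{Re}\phi|\le\pi$, $|\operatorname{Im}\phi|\le1$.
Factoring the polynomial $1-z/2-e^{i\phi}z^g/2$ gives
\[ \Delta_g(\phi)=\prod_\zeta\bigl(1-e^{-ir\phi}\zeta^n\bigr)\,, \]
where $\zeta$ runs over the $g$ roots of $\zeta^g(2-1/\zeta)=e^{i\phi}$.

Put $\psi_j=\phi+2\pi j$.
On the strip $|\operatorname{Re}u|\le1/2$, the principal value of $\log(2-e^{-u})$ and its derivative are bounded.
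For large $g$, the contraction principle therefore gives a unique solution $u_j$ in the strip of
\begin{equation}\label{eq:root}
gu+\log(2-e^{-u})=i\psi_j\,.
\end{equation}
Moreover $u_j=2\pi ij/g+O(1/g)$, uniformly in $j$ and $\phi$.
If $e^{u_j}=e^{u_{j'}}$ then $g$ divides $j-j'$.
Hence the roots $\zeta$ are the numbers $e^{u_j}$ with $-g/2<j\le g/2$.

The left side of eq.~\eqref{eq:root} equals $\mu u-u^2+O(u^3)$ near zero.
For fixed $j$ this gives $u_j=i\psi_j/\mu-\psi_j^2/\mu^3+O(\mu^{-4})$, and so
\begin{equation}\label{eq:factor}
e^{-ir\phi}e^{nu_j}=e^{nu_j-ir\psi_j}\to e^{-i\theta\psi_j-\tau\psi_j^2/2}
\end{equation}
uniformly in $\phi$.
To control the remaining factors, write $u_j=v+i\beta$, where $v=O(1/g)$ and $|\beta|\le\pi+O(1/g)$.
The identity $|2-e^{-u_j}|^2=(2-e^{-v})^2+4e^{-v}(1-\cos\beta)$ yields
\[ \log|2-e^{-u_j}|\ge v+c\beta^2-Cg^{-2}\,. \]
The real part of eq.~\eqref{eq:root} then gives $\mu v\le-\operatorname{Im}\phi-c\beta^2+Cg^{-2}$.
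Multiply by $m$, and use $m\asymp g^2$, $r-m=O(1)$ and $g\beta=2\pi j+O(1)$. We obtain
\[ |e^{-ir\phi}e^{nu_j}|\le Ce^{-cj^2}\qquad(-g/2<j\le g/2)\,. \]
Together with eq.~\eqref{eq:factor}, this shows that $\Delta_g$ converges uniformly on the rectangle to the product in eq.~\eqref{eq:Psi}.
By the maximum principle, the analytic functions $\Delta_g(\phi)/(1-e^{-i\phi})$ also converge uniformly.
Passing to the limit in eq.~\eqref{eq:exact} gives $P(H>0)=\Psi_\tau(\theta)$.
\end{proof}

\begin{corollary}
For every $\tau>0$,
\begin{equation}\label{eq:sandwich}
\Phi\bigl((\theta-1)/\sqrt\tau\bigr)\le\Psi_\tau(\theta)\le\Phi\bigl(\theta/\sqrt\tau\bigr)\,,
\end{equation}
but $\Psi_\tau$ is not the distribution function of any normal law.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:bounds} along the sequence used in the preceding proof.
The central limit theorem gives eq.~\eqref{eq:sandwich}, and the local limit theorem for geometric variables gives
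\begin{equation}\label{eq:tail}
1-\Psi_\tau(\theta)\le\Phi(-\theta/\sqrt\tau)+(2\pi\tau)^{-1/2}e^{-\theta^2/(2\tau)}\,.
\end{equation}
A normal distribution function which obeys eq.~\eqref{eq:sandwich} has the form $\Phi((\theta-s)/\sqrt\tau)$ with $0\le s\le1$.
Letting $\theta\to\infty$ in eq.~\eqref{eq:tail} forces $s=0$.
On the other hand, for $\theta=0$ symmetry gives $\Psi_\tau(0)=(1-P(H=0))/2$.
With positive probability $|Y|<1/2$ on $[0,2]$ and $Y(1)>\max(0,Y(2))$, and on that event $H=0$.
Hence $\Psi_\tau(0)<1/2$, which excludes $s=0$.
\end{proof}

\subsection{Other counting schemes}
Let $\mathcal P$ be a nonempty set of words of length $k+1$, and redefine a mark to be the first position of a word of $\mathcal P$.
For example, $\mathcal P=\{S^{k+1}\}$ gives nonoverlapping (Type I) runs of length $k+1$ with a delay.
Taking all words with at least a given number of successes gives a scan statistic.

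\begin{proposition}
Fix $p\in(0,1)$ and $\mathcal P$, and suppose that there are arbitrarily long words which contain no word of $\mathcal P$.
Let $\mu$ and $\sigma^2$ be the mean and variance of $d+W$.
Then parts (a) and (b) of Theorem~\ref{thm:main} hold as $n\to\infty$.
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:det} and \ref{lem:bounds} are unchanged, with $\nu_r$ defined by eq.~\eqref{eq:nuZ}.
Now $k$, $\E W$ and $\sigma>0$ are constants.
The proofs of part (a) and Proposition~\ref{prop:conv} then need only three facts: $W$ has an exponential tail, $P(Z_j=x)\le C/\sqrt j$, and $Q_{w-k}\le CQ_w$.
The first follows by considering disjoint blocks of trials.
The second is the Kolmogorov--Rogozin inequality.

For the third, note that some word of length $k+1$ occurs twice among the first $2^{k+1}+k+1$ letters of any long word.
If the long word avoids $\mathcal P$, insert $k$ extra copies of the segment between the starting points of these two occurrences.
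The result avoids $\mathcal P$, and is longer by at least $k$ and at most $C$ letters.
This map is at most $C$-to-one and changes probabilities by a bounded factor.
Hence $Q_{w-k}\le CQ_w$ for large $w$.
Since $Q_w>0$ for every $w$, the bound holds for all $w$ after increasing $C$.
\end{proof}

\section{Limit distribution III: large gap}\label{sec:large}
We return to Type II runs and suppose that $\tau_n\to0$.
A scan now stays close to an arithmetic progression for a whole turn.
Scans from well separated starting points read different trials, and so provide many independent attempts to fit $r$ runs on the circle.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Since $g\le n$ and $1/\alpha=o(n)$, we have $m\ge1-o(1)$.
Write $r=r_*$ and $\ell=n/r$.
Then $r\ge1$, $r\asymp m$ and $\sigma\sqrt r=O(\ell\sqrt{\tau_n})$.

Both $n-(r-1)\mu$ and $(r+1)\mu-n$ are at least $\mu/2$.
By Chebyshev's inequality, $P(Z_{r-1}>n)$ and $P(Z_{r+1}\le n)$ are $O(\tau_n)$.
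For every $j\ge r+1$, Lemma~\ref{lem:est}(iii) gives
\[ \nu_j\le\frac{Cn\sigma}{\mu^2\sqrt j}\le C\sqrt{\tau_n}\,. \]
By Lemma~\ref{lem:bounds}, $P(N\in\{r-1,r\})\to1$, and the asserted formula for $P(N<j)$ holds uniformly in $j\ne r$.
It remains to find $P(N<r)$.

If $n<rd$, then $N<r$, $r>m$ and $\nu_r=0$, so the formula is exact.
Assume that $n\ge rd$, and put
\[ \delta=P(Z_r\le n),\qquad \eta=P(Z_r=n)>0\,, \]
so that $\nu_r=\ell\eta$.
Passing to a subsequence, we may assume that $\delta\to\delta_0\in[0,1]$ and $\nu_r\to\nu\in[0,\infty]$.

Let $\varepsilon=\tau_n^{1/4}$, so that $\sigma\sqrt r=o(\varepsilon\ell)$.
Call $x$ \emph{straight} if $f^r(x)\le x+n$ and, for $1\le j\le r$, every position read in the $j$th step from $x$ is within $\varepsilon\ell$ of $x+(j-1)\ell$.
Call $x$ \emph{closed} if $f^r(x)=x+n$, and \emph{good} if it is both straight and closed.
Whether $x$ is straight, and whether it is good, depend only on the trials within $\varepsilon\ell$ of $x+\ell\Z$.
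Since $n=r\ell$, such events are independent for sets of starting points which are more than $2\varepsilon\ell$ apart modulo $\ell$.

\medskip\noindent\textbf{Case I.} $\delta_0>0$.

We show that $P(N<r)\to0$.
If $\delta_0=1$, this follows from Lemma~\ref{lem:bounds}.
Otherwise Chebyshev's inequality gives $|n-r\mu|=O(\sigma\sqrt r)$, and hence $|\ell-g|=O(\sigma)$.
By Kolmogorov's maximal inequality and eq.~\eqref{eq:oneturn}, each $x$ is straight with probability $\delta_0+o(1)$.
For fixed $K$, the $K$ starting points $\lfloor i\ell/K\rfloor$, $0\le i<K$, give
\[ \limsup P(N<r)\le(1-\delta_0)^K\,. \]
Now let $K\to\infty$.
This agrees with the asserted formula, because if $r>m$ then Lemma~\ref{lem:est}(iv) gives $\nu_r\ge c\delta\ell/(\sigma\sqrt r)\to\infty$.

\medskip\noindent\textbf{Case II.} $\delta_0=0$.

Now $\eta\to0$, and $r>m$ for large $n$ by Lemma~\ref{lem:est}(iv).
Thus $g\le d\le\ell<\mu\le g+3\sigma$.
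We must show that $P(N<r)\to e^{-\nu}$.

We first prove that
\begin{equation}\label{eq:good}
P(x\text{ is closed})=\eta,\qquad P(x\text{ is good})=(1-o(1))\,\eta\,.
\end{equation}
The first equality follows from eq.~\eqref{eq:oneturn}.
For the second, condition on $Z_r=n$.
Then $W_1,\dots,W_r$ are exchangeable, and $W_1$ has a log-concave distribution with mean $\ell-d\le3\sigma$.
A log-concave variable $X$ on the nonnegative integers satisfies $P(X\ge i+j)\le P(X\ge i)P(X\ge j)$.
Summing over $i,j\ge1$ gives $\E[X(X-1)]\le2(\E X)^2$.
Hence the conditional variance of $W_1$ is at most $C\sigma^2$.

Put $V_j=Z_j-j\ell$.
The increments of $V$ are exchangeable and sum to zero.
Therefore $\E V_j^2\le Cj\sigma^2$, and $V_j/(r-j)$, $0\le j<r$, is a martingale.
Doob's inequality for $j\le r/2$, and the same inequality for the reversed sequence, give
\[ \E\Bigl[\max_{j\le r}V_j^2\Bigm| Z_r=n\Bigr]\le Cr\sigma^2=o(\varepsilon^2\ell^2)\,. \]
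The $j$th step reads $[Z_{j-1},Z_j-g]$ and $0\le\ell-g\le3\sigma$, so eq.~\eqref{eq:good} follows.

Next we show that good points rarely occur in clusters.
Let $J$ be an interval containing $|J|\le\ell/4$ integers. We claim that
\begin{equation}\label{eq:declump}
P(J\text{ contains a good point})\ge(1-o(1))\,|J|\eta\,\bigl(1-\delta-|J|\eta\bigr)\,.
\end{equation}
Let $x\in J$.
Condition on the trials read in the first $r$ steps from $x$, and suppose that they make $x$ good.
They fill the intervals $I_j=[f^{j-1}(x),f^j(x)-g]$, $1\le j\le r$, and we put $I_{r+1}=I_1+n$.
Replace these trials by new independent ones and keep all the others.
Under the conditional law, the resulting circle consists of independent trials with the original distribution.
Let $\hat f$ be its step map.

Suppose that some $y\in J$ with $y>x$ is good for the original circle.
Then $f^j(y)>f^j(x)$ for all $j\le r$, since equality would imply $y+n=x+n$.
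Distinct marks are at least $k+1$ apart, so the block $S^kF$ found in the $j$th step from $y$ lies to the right of $I_j$.
Since $x$ and $y$ are straight and $y-x\le\ell/4$, it lies to the left of $I_{j+1}$.
All $r$ of these blocks therefore survive the replacement, and $\hat f^{\,r}(y)\le y+n$.
By Lemma~\ref{lem:det}(ii), either $\hat f^{\,r}(x)\le x+n$ or the new circle has a closed point in $J$.
This has conditional probability at most $\delta+|J|\eta$.
Summing over $x$ the probability that $x$ is the last good point of $J$ proves eq.~\eqref{eq:declump}.

Suppose $\nu>0$, and fix a finite $\beta\in(0,\nu)$ and an integer $K>\max(4,\beta)$.
Take $K$ intervals, each of $\lfloor\beta/(K\eta)\rfloor$ integers, which begin at $\lceil i\ell/K\rceil$, $0\le i<K$.
Since $\beta<\nu$, they are more than $2\varepsilon\ell$ apart modulo $\ell$ for large $n$.
If $N<r$, none of them contains a good point.
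By eq.~\eqref{eq:declump} and independence,
\[ \limsup P(N<r)\le\Bigl(1-\frac\beta K\Bigl(1-\frac\beta K\Bigr)\Bigr)^K\,. \]
Let $K\to\infty$ and then $\beta\uparrow\nu$.
We obtain $\limsup P(N<r)\le e^{-\nu}$, and this also holds when $\nu=0$.

For the opposite inequality we may assume that $\nu<\infty$.
If $N\ge r$, then by Lemma~\ref{lem:det} there is a closed point, except on an event of probability at most $\delta$.
Its orbit consists of $r$ closed points modulo $n$.
By eq.~\eqref{eq:good}, the expected number of closed points modulo $n$ which are not good is $o(n\eta)=o(r)$.
Hence, except on an event of probability $o(1)$, the orbit contains a good point.
By straightness and periodicity there is then a closed point in $[-\varepsilon\ell,\ell+\varepsilon\ell]$.

Fix an integer $K>\nu$, and let $J_i=[i\ell/K+2\varepsilon\ell,\ (i+1)\ell/K-2\varepsilon\ell]$ for $0\le i<K$.
Consider the closed points in $[-\varepsilon\ell,\ell+\varepsilon\ell]$ which are not good or which lie outside all the $J_i$.
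Their expected number is $o(1)$, by eq.~\eqref{eq:good}.
Therefore
\[ P(N<r)\ge\prod_{i=0}^{K-1}P(J_i\text{ contains no good point})-o(1)\ge\Bigl(1-\frac\nu K\Bigr)^K-o(1)\,. \]
Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Maximal minimal spacing on a circle}\label{sec:spacing}
Cunden et al.~\cite{CCGV} studied the problem of selecting a given number of points from a random configuration on a line so that the smallest spacing is as large as possible.
They obtained gamma and beta distributions in the exponential and uniform models.
On a line the optimal selection may be assumed to begin at the first point.
A circle has no such point, and the answer is different.

Take a Poisson process of intensity $\lambda$ on a circle of length one, and let $r\ge2$.
Let $G_r$ be the maximum, over all selections of $r$ points, of the smallest of the $r$ circular spacings.
Set $G_r=0$ if there are fewer than $r$ points.

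\begin{theorem}\label{thm:spacing}
For $0<\gamma<1$, define numbers $c_{a,b}$ by the identity of formal power series
\begin{equation}\label{eq:poisson}
\sum_{a,b\ge0}c_{a,b}w^at^b=(1-e^{-\lambda}w)\exp\Biggl(-\sum_{\substack{a,b\ge1\\ a>b\gamma}}\frac{\lambda^b(a-b\gamma)^{b-1}}{b!}\,e^{-\lambda(a-b\gamma)}\,w^at^b\Biggr)\,.
\end{equation}
Then $P(G_r<\gamma)=-\sum_{b<ar}c_{a,b}$, and the series converges absolutely.

Now let $\lambda\to\infty$ and $2\le r=o(\lambda)$, and put $U=\lambda(1-rG_r)$.
\begin{enumerate}
\item[(a)] If $r^3/\lambda^2\to\infty$, then $P(r-U<y\sqrt r)\to\Phi(y)$ for every real $y$.
\item[(b)] If $r^3/\lambda^2\to\tau\in(0,\infty)$, then $P(r-U<y\sqrt r)\to\Psi_\tau(y\sqrt\tau)$ for every real $y$.
\item[(c)] If $r^3/\lambda^2\to0$, then $P(U<r-1)\to1$, and $-\log\bigl(\lambda U^{r-1}e^{-U}/r!\bigr)$ converges in distribution to the standard Gumbel law.
\end{enumerate}
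\end{theorem}
\begin{proof}
Fix $\lambda$ and $\gamma$.
Divide the circle into $n$ equal arcs, and call an arc a failure if it contains a point.
This gives independent trials with $p=e^{-\lambda/n}$.
Take $k=0$ and $g=\lceil\gamma n\rceil$.
Almost surely no two points are at clockwise distance exactly $\gamma$.
Hence, as $n\to\infty$, the triple $(a,b,M)$ of Sec.~\ref{sec:exact} is eventually constant, and its final value satisfies $b<ar$ exactly when $G_r<\gamma$.

Factor $1-pz$ out of each term in eq.~\eqref{eq:forman} and expand the logarithm. This gives
\[ \E\bigl[(1-w^at^b)^M\bigr]=(1-p^nw)\exp\Biggl(-\sum_{i,j\ge1}\frac nj\,P(Z_j=in)\,w^it^j\Biggr)\,. \]
Here $P(Z_j=in)=\binom{in-jg+j-1}{j-1}q^jp^{in-jg}$ if $in\ge jg$, and it is zero otherwise.
Thus the right side converges coefficientwise to eq.~\eqref{eq:poisson}.
The absolute values of the coefficients of $(1-w^at^b)^M$ sum to $2^M$, and $M$ is at most one more than the number of Poisson points.
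By dominated convergence, eq.~\eqref{eq:poisson} equals $\E[(1-w^at^b)^M]$ for the final triple, and its coefficients are absolutely summable.
The exponents of the nonconstant terms of $(1-w^at^b)^M$ are multiples of $(a,b)$, and the coefficients of these terms sum to $-1$.
This proves the exact formula.

For the limit laws, put $\gamma=(1-u/\lambda)/r$ with $0<u<\lambda$, so that $\{U>u\}=\{G_r<\gamma\}$.
For fixed $\lambda$, $r$ and $u$, letting $n\to\infty$ gives $P(N<r)\to P(U>u)$, $n\alpha\to\lambda$ and
\[ r-\frac n\mu\to\frac{r(r-u)}{\lambda+r-u},\qquad \tau_n\to\frac{\lambda r^3}{(\lambda+r-u)^3},\qquad \nu_r\to\nu(u):=\frac{\lambda u^{r-1}e^{-u}}{r!}\,. \]
Theorem~\ref{thm:main} allows all parameters to vary.
We may therefore apply it with $n=n(\lambda)$ so large that the errors in these limits are negligible.
The choice $u=r-y\sqrt r$ gives (a) and (b).

In case (c), $\nu(u)$ increases on $[0,r-1]$ from zero to a value of order $\lambda r^{-3/2}$, which tends to infinity.
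For fixed $x>0$, choose $u\in(0,r-1)$ with $\nu(u)=x$.
Theorem~\ref{thm:main}(c) gives $P(U>u)\to e^{-x}$.
Since $x$ is arbitrary, $P(U<r-1)\to1$ and $\nu(U)$ converges to the standard exponential law.
Taking minus the logarithm gives the Gumbel law.
\end{proof}

\section{Conclusion}\label{sec:conc}
The characterization of the number of runs as a maximum, due to Dilworth and Mane, defines the Type II distribution with a gap on a circle.
We have found its asymptotic form for every order $k\ge1$ and every gap $g\le n-k$, provided that $nqp^k\to\infty$.
The single parameter $n\sigma^2/\mu^3$ decides between a normal law, the law $\Psi_\tau$ and a two-point law of extreme value type.
For $k=0$, and for Poisson points, we also obtained exact formulas.
For $k\ge1$ our results are asymptotic, and we have not found a comparable formula for finite $n$.

\begin{thebibliography}{99}
\bibitem{AAM} M.~Adamaszek, H.~Adams and F.~Motta, Random cyclic dynamical systems, \emph{Adv. in Appl. Math.} \textbf{83} (2017) 1--23.
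\bibitem{BK} N.~Balakrishnan and M.~V.~Koutras, \emph{Runs and Scans with Applications}, Wiley, New York, 2002.
\bibitem{BMM} S.~G.~Bobkov, A.~Marsiglietti and J.~Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, \emph{Combin. Probab. Comput.} \textbf{31} (2022) 54--72.
\bibitem{CCGV} F.~D.~Cunden, N.~Cuppone, G.~Gramegna and P.~Vivo, Maximal minimal spacing for random points, arXiv:2606.04837 (2026).
\bibitem{DM} S.~J.~Dilworth and S.~R.~Mane, Type II success runs of Bernoulli trials separated by a gap, arXiv:2510.22873 (2025).
\bibitem{Forman} R.~Forman, Determinants of Laplacians on graphs, \emph{Topology} \textbf{32} (1993) 35--46.
\bibitem{HanAki} S.~Han and S.~Aki, A unified approach to binomial-type distributions of order $k$, \emph{Comm. Statist. Theory Methods} \textbf{29} (2000) 1929--1943.
\bibitem{Kenyon} R.~Kenyon, Spanning forests and the vector bundle Laplacian, \emph{Ann. Probab.} \textbf{39} (2011) 1983--2017.
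\bibitem{KW} R.~W.~Kenyon and D.~B.~Wilson, Critical resonance in the non-intersecting lattice path model, \emph{Probab. Theory Related Fields} \textbf{130} (2004) 289--318.
\bibitem{KPP} M.~V.~Koutras, G.~K.~Papadopoulos and S.~G.~Papastavridis, Runs on a circle, \emph{J. Appl. Probab.} \textbf{32} (1995) 396--404.
\bibitem{LWW} N.~A.~Loehr, G.~S.~Warrington and H.~S.~Wilf, The combinatorics of a three-line circulant determinant, \emph{Israel J. Math.} \textbf{143} (2004) 141--156.
\bibitem{MP} F.~S.~Makri and A.~N.~Philippou, Binomial distributions of order $k$ on the circle, in \emph{Runs and Patterns in Probability}, Kluwer, Dordrecht, 1994, 65--81.
\bibitem{Muselli} M.~Muselli, Simple expressions for success run distributions in Bernoulli trials, \emph{Statist. Probab. Lett.} \textbf{31} (1996) 121--128.
\end{thebibliography}

\end{document}
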